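# A sharp covariance criterion for mean-square convergence of total-degree Wiener chaos Galerkin approximations of lognormal diffusion problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the classical stochastic Galerkin method, with polynomials of total degree $n$ in $M$ Gaussian variables, for a diffusion equation with lognormal coefficient and deterministic source. Let $K$ be the Hölder continuous covariance of the log permeability, and put $\kappa=\max_x\operatorname{osc}K(x,\cdot)$. If $\kappa<\pi$, the method converges in mean square as $M,n\to\infty$.

We prove that this criterion is sharp for each individual field, provided that the domain is smooth, the mean coefficient is Lipschitz, and the expansion functions are of class $C^2$ and satisfy a density condition. The conditions on the expansion hold for the Karhunen–Loève bases of the Brownian bridge and of Matérn fields (of smoothness at least $1/2$ in one dimension). If $\kappa>\pi$, then for every nonzero source in $L^2$ and every sufficiently large fixed $M$, the variance of the Galerkin solution grows at least like $e^{c\sqrt n}$. Under the same hypotheses and for $\kappa<\pi$, we find the exact exponent of convergence in the limit of large $M$. The case $\kappa=\pi$ is left open.

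## 1 Introduction

Galerkin projection onto Wiener polynomial chaos [11] is a standard method for partial differential equations with Gaussian inputs. Diffusion in a medium with lognormal permeability is its standard application.

The approximability of the exact solution is well studied. Hoang and Schwab [14] obtained the first best $N$-term rates, and these were improved in [1, 7, 15]. The Galerkin solution is less well understood. It is optimal in the energy norm, but this norm does not control the mean-square norm, because the coefficient has no deterministic lower bound. The analyses in [10, 12, 14, 8] therefore use weighted spaces or auxiliary Gaussian measures, and [5] uses least squares instead.

The constant in the Galerkin estimate of [14] tends to infinity as the auxiliary measure approaches the true one [14, Remark 2.19]. Mugler and Starkloff [16] showed by examples, in a setting which admits random sources, that the unmodified method can fail. These results do not say whether it converges for a given field with a deterministic source.

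We answer this question for total-degree spaces, apart from a borderline case. For the covariance $K$ of the log permeability on the domain $D$, put
$$\kappa=\max_{x_0,x_1,x_2\in\bar D}\big(K(x_0,x_1)-K(x_0,x_2)\big).\tag{1.1}$$
If $K$ is Hölder continuous and $\kappa<\pi$, the method converges in mean square (Theorem 3.3). If $\kappa>\pi$ and the smoothness and density conditions of Assumption 2.2 hold, the computed variance tends to infinity with the degree. This happens for every nonzero source and every sufficiently large fixed number of variables (Theorem 5.7).

For a stationary field, $\kappa$ is the largest value of the semivariogram on $D$. For example, with $K=\sigma^2e^{-|x-x'|/l}$ on a smooth domain, Lipschitz mean and the Karhunen–Loève expansion, the critical variance is
$$\sigma^2=\frac{\pi}{1-e^{-\operatorname{diam}(D)/l}}.$$
Since $\kappa$ is quadratic in the amplitude of the field, no rate of decay of the expansion prevents divergence. The auxiliary measure of [12, 14] thus cannot be omitted in general.

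In Section 2 we formulate the problem. In Section 3 we show that the Galerkin solutions inherit the parametric holomorphy of the exact solution, and we deduce convergence. Section 4 gives the rate. Section 5 contains the converse. There we construct complex parameters at which the equation has no solution, and we show that too small a Galerkin error would yield approximate solutions at these parameters.

We borrow the derivative recursion used in [14], the convection–diffusion form of the equation [18], saddle point asymptotics of capacities [3], decay estimates for the Witten complex [13], and the Carleman weights of [9]. Gaussian regularization in unique continuation is familiar from [17].

We use the following notation. The product $\eta\cdot z=\sum_j\eta_jz_j$ involves no conjugation, and $\operatorname{osc}h=\max_{x,x'\in\bar D}|h(x)-h(x')|$, also for complex $h$. The operator $\nabla$ acts on $x$, and $\partial_j$ acts on the $j$-th parameter. We write $\|\cdot\|_U$ for the norm of $L^2(U)$ and $\|v\|^2=\mathbb E\|v\|_D^2$. The unit circle $\mathbb T$ carries the normalized measure $d\zeta$. Spaces are complexified when necessary.

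## 2 Problem Formulation

### 2.1 The model problem

Let $D\subset\mathbb R^d$, $d\ge1$, be a bounded connected Lipschitz domain, $V=H^1_0(D)$, and let $f\in L^2(D)$ be real. Let $y=(y_j)_{j\ge1}$ have the standard Gaussian law $\gamma$. We consider
$$-\nabla\cdot(a\nabla u)=f,\quad u(y)\in V,\qquad a(x,y)=a_0(x)e^{\psi(x)\cdot y},\quad \psi=(\psi_j)_{j\ge1}.\tag{2.1}$$
The following is assumed throughout.

**Assumption 2.1** *We have $\log a_0\in L^\infty(D)$, and $\psi:\bar D\to\ell^2$ is Hölder continuous and not constant.*

Then $\|\log a\|_{L^\infty(D)}$ has all exponential moments, and $u\in L^p(\gamma;V)$ for all $p<\infty$ [4]. We have $K(x,x')=\psi(x)\cdot\psi(x')$. Put $\sigma=\max|\psi|$, $\bar a=\mathbb Ea=a_0e^{|\psi|^2/2}$, and
$$\Lambda=\sup\Big\{\frac{K(x_0,x_1)-K(x_0,x_2)-\pi}{|\psi(x_1)-\psi(x_2)|}:\ x_i\in\bar D,\ \psi(x_1)\ne\psi(x_2)\Big\}.\tag{2.2}$$
This number has the sign of $\kappa-\pi$. If the variance is constant and $\kappa<\pi$, then $\Lambda=-(\pi-\kappa)/\sqrt{2\kappa}$.

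Sections 4 and 5 require a second assumption. It asks for no bounds which are uniform in $j$.

**Assumption 2.2**

*(i) $\partial D$ is of class $C^\infty$, $\bar a$ is Lipschitz, and $\psi_j\in C^2(\bar D)$ for each $j$.*

*(ii) Every function in $C_c^\infty(D)$ is a limit of elements of $\operatorname{span}\{\psi_j\}$, uniformly on $D$ and in $C^2$ on compact subsets of $D$.*

**Example 2.3** The conditions on $\psi_j$ hold for $\psi_j=b_j\sin(j\pi x)$ on $(0,1)$ with all $b_j\ne0$. This includes the Brownian bridge.

They also hold for the Karhunen–Loève expansion of a Matérn covariance $k(x-x')$ of smoothness $\nu>0$, with $\nu\ge1/2$ if $d=1$. In these cases the covariance operator maps $C(\bar D)$ boundedly into $C^2(\bar D)$, so $\psi_j\in C^2(\bar D)$. Since $\hat k>0$, we have $\iint k\,d\mu\,d\mu>0$ for every nonzero signed measure $\mu$. By Mercer's theorem the span is therefore dense in $C(\bar D)$.

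Let $T$ be a functional which is continuous for the topology in (ii) and annihilates all $\psi_j$. It is the sum of a measure on $\bar D$ and a distribution with compact support in $D$. It annihilates the image of $C(\bar D)$ under the covariance operator, so $k*T=0$ in $D$. Convolution with $k$ is elliptic, hence $T$ is smooth in $D$. Thus $T$ is a measure with $\iint k\,dT\,dT=0$, and $T=0$. The Hahn–Banach theorem gives (ii).

### 2.2 Stochastic Galerkin approximation

Let $\mathbb P_{M,n}$ denote the polynomials of total degree at most $n$ in $y_1,\dots,y_M$. Put
$$B(v,w)=\mathbb E\int_Da\nabla v\cdot\nabla\bar w,\qquad F(w)=\mathbb E\int_Df\bar w,\qquad\|v\|_a^2=B(v,v).$$
The Galerkin solution $u_{M,n}\in V\otimes\mathbb P_{M,n}$ is defined by
$$B(u_{M,n},w)=F(w)\qquad\forall w\in V\otimes\mathbb P_{M,n}.\tag{2.3}$$
It is the $B$-orthogonal projection of $u$, so $\|u_{M,n}\|_a\le\|u\|_a$. Polynomials are dense in $L^4(\gamma;V)$, and hence $\|u-u_{M,n}\|_a\to0$ as $M,n\to\infty$. The Cauchy–Schwarz inequality gives
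$$\|\mathbb Ev\|_V\le C\|v\|_a.\tag{2.4}$$

Let $\psi^M=(\psi_1,\dots,\psi_M)$, which converges to $\psi$ uniformly on $\bar D$. Let $u_M$ solve (2.1) with the coefficient
$$a_M=\mathbb E[a\mid y_1,\dots,y_M]=\bar a\exp\big(\psi^M\cdot y-|\psi^M|^2/2\big).$$
Then $u_{M,n}$ is also the Galerkin approximation of $u_M$.

### 2.3 Shifts and the Bargmann transform

Let $T_hv(y)=v(y+h)$. For real $h\in\ell^2$ we have $\mathbb E[e^{h\cdot y}v]=e^{|h|^2/2}\mathbb E[T_hv]$. In particular,
$$\|v\|_a^2=\int_D\bar a\,\mathbb E|T_{\psi(x)}\nabla v|^2dx.\tag{2.5}$$

Let $\Pi_k$ be the projection onto the $k$-th chaos, $\partial_j^*=y_j-\partial_j$, and $\mathcal N=\sum_kk\Pi_k$. On polynomials of degree at most $k$, the operator $\partial_h=\sum h_j\partial_j$ has $L^2(\gamma)$ norm at most $|h|\sqrt k$. On this space $T_h=e^{\partial_h}$ therefore has norm at most $e^{|h|\sqrt k}$, and $\Pi_kT_h=\Pi_k$.

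For functions of $M$ variables we use the Bargmann transform [2],
$$\mathcal Bv(z)=\mathbb E\big[v\,e^{z\cdot y-z\cdot z/2}\big],\qquad z\in\mathbb C^M.$$
It is an isometry into $L^2(\pi^{-M}e^{-|z|^2}dz)$. It maps the $k$-th chaos to the homogeneous polynomials of degree $k$, and it turns $\partial_j,\partial_j^*$ into $\partial_j,z_j$. Moreover,
$$\mathcal BT_hv(z)=\mathcal Bv(z+h),\qquad\mathcal B(e^{\eta\cdot y}v)(z)=e^{\eta\cdot\eta/2+\eta\cdot z}\mathcal Bv(z+\eta),\tag{2.6}$$
$$\|\mathcal Bv(z)\|_D\le e^{|z|^2/2}\|v\|,\qquad\|\mathcal B\Pi_kv(z)\|_D\le e^{|z|^2/2-(|z|-\sqrt k)^2/2}\|\Pi_kv\|.\tag{2.7}$$
The last bound uses $e^{-\mu}\mu^k/k!\le e^{-(\sqrt\mu-\sqrt k)^2}$.

**Lemma 2.4** *Let $G:\mathbb C^M\to L^2(U)$ be entire, and let $S_R=\sup_{|w'-w|\le R}e^{-|w'|^2/2}\|G(\cdot,w')\|_U$. For measurable $b:U\to\mathbb C^M$ with $|b|\le R$,*
$$\big\|e^{-|w+b|^2/2}G(\cdot,w+b)\big\|_U\le C_RS_{R+1},\qquad e^{-|w|^2/2}\|(\partial_j-\bar w_j)G(\cdot,w)\|_U\le CS_1.$$

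*Proof.* The entire function $z\mapsto G(x,w+z)e^{-\bar w\cdot z-|w|^2/2}$ has modulus $|G(x,w+z)|e^{-|w+z|^2/2+|z|^2/2}$. Cauchy's estimate gives the second bound. For the first, apply the mean value inequality with center $w+b(x)$, enlarge the ball of integration, and integrate over $x$. $\square$

## 3 Regularity of the Galerkin solution

In this section $u_n=u_{M,n}$, and all constants are independent of $M$ and $n$.

### 3.1 Bounds for shifted solutions

The recursion for the exact solution in [14, Theorem 3.1] remains valid for $u_n$ after integration in $y$.

**Lemma 3.1** *For measurable $\eta:D\to\ell^2$ with $|\eta|\le\delta_0:=\log2/(2\sigma)$,*
$$\int_D\mathbb E\big[e^{(\psi+\eta)\cdot y}|\nabla u_n|^2\big]dx\le C.\tag{3.1}$$

*Proof.* Let $\mathsf D^k$ be the tensor of all derivatives of order $k\ge1$ in $y_1,\dots,y_M$. The function $(\mathsf D^k)^*\mathsf D^ku_n$ belongs to $V\otimes\mathbb P_{M,n}$ and has mean zero. Testing (2.3) with it gives $\mathbb E\int\mathsf D^k(a\nabla u_n)\cdot\mathsf D^k\nabla u_n=0$. By the Leibniz rule,
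$$\|\mathsf D^ku_n\|_a\le\sum_{l<k}\binom kl\sigma^{k-l}\|\mathsf D^lu_n\|_a.$$
Induction gives $\|\mathsf D^ku_n\|_a\le k!(\sigma/\log2)^k\|u\|_a$. Now use $|T_\eta v|\le\sum_k|\eta|^k|\mathsf D^kv|/k!$ and the shift formula. $\square$

For shifts which do not depend on $x$, a different test function gives a larger range.

**Lemma 3.2** *Let $\eta\in\mathbb C^M$, $|\eta|\le R$ and $\operatorname{osc}(\eta\cdot\psi)\le s<\pi$. There is an operator $Q$ on $\mathbb P_{M,n}$ such that*
$$\operatorname{Re}B(v,Qv)\ge c\int_{\mathbb T}\|T_{\zeta\eta}v\|_a^2\,d\zeta\qquad\forall v\in V\otimes\mathbb P_{M,n}.\tag{3.2}$$
*Moreover, $\|T_\eta u_n\|_a\le C$. The constants $c,C>0$ depend on $\eta$ only through $R$ and $s$.*

*Proof.* For $\zeta\in\mathbb T$, consider the midpoint of the range of $\operatorname{Im}(\zeta\eta\cdot\psi)$ on $\bar D$. It is an odd Lipschitz function of $\zeta$. It therefore equals $\operatorname{Im}m(\zeta)$ for a function $m$ which is holomorphic in the disc and continuous on its closure, with $m(0)=0$ and $|m|\le CR\sigma$.

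Write $e^{-m(\zeta)}=\sum_lc_l\zeta^l$ and define
$$Q=\sum_{j,l\ge0}\frac{\bar c_l}{j!\,(j+l)!}(\partial_\eta^*)^j\partial_\eta^{j+l}.\tag{3.3}$$
On $\mathbb P_{M,n}$ the sum is finite, and no term raises the degree. Let $X$ be a polynomial times the exponential of a linear function. Comparison of Taylor coefficients in $\zeta$ gives
$$\mathbb E[X\,\overline{Qv}]=\int_{\mathbb T}e^{-m(\zeta)}\,\mathbb E\big[T_{\zeta\eta}X\ \overline{T_{\zeta\eta}v}\big]d\zeta.\tag{3.4}$$
Hence
$$B(v,Qv)=\int_{\mathbb T}\int_De^{\zeta\eta\cdot\psi-m(\zeta)}\,\mathbb E\big[a|T_{\zeta\eta}\nabla v|^2\big]dx\,d\zeta.$$
The exponential has argument in $[-s/2,s/2]$, and its modulus is bounded below. This proves (3.2).

By (3.4) and (2.4), $|F(Qu_n)|\le C\int_{\mathbb T}\|T_{\zeta\eta}u_n\|_ad\zeta$. Testing (2.3) with $Qu_n$ therefore gives $\int_{\mathbb T}\|T_{\zeta\eta}u_n\|_a^2d\zeta\le C$. Apply this to $(1+\varepsilon)\eta$ with $(1+\varepsilon)s<\pi$, and use the subharmonicity of $\zeta\mapsto\|T_{\zeta\eta}u_n\|_a^2$. $\square$

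### 3.2 Mean-square convergence

**Theorem 3.3** *Let Assumption 2.1 hold, $\kappa<\pi$ and $0<\theta<1-\kappa/\pi$. There are $M_0$ and $C$ such that*
$$\|u-u_{M,n}\|_{L^2(\gamma;V)}\le C\|u-u_{M,n}\|_a^\theta\qquad\forall M\ge M_0,\ n\ge0.$$
*In particular, $u_{M,n}\to u$ in $L^2(\gamma;V)$ as $\min(M,n)\to\infty$.*

*Proof.* Let $k=1/(1-\theta)$ and choose $k<k'<\pi/\kappa$. For $x,x_0\in\bar D$ write
$$-k\psi(x)=\frac k{k'}\eta_0+\Big(1-\frac k{k'}\Big)\eta(x),\qquad\eta_0=-k'\psi^M(x_0),\quad\eta(x)=\frac{kk'}{k'-k}\big(\psi^M(x_0)-\psi(x)\big).$$
For large $M$ we have $\operatorname{osc}(\eta_0\cdot\psi)\le s<\pi$, so (3.1) holds for $\eta_0$ by Lemma 3.2. Also $|\eta(x)|\le\delta_0$ on a neighborhood of $x_0$ of fixed size, where Lemma 3.1 applies. Hölder's inequality and a finite cover of $\bar D$ give
$$\int_D\mathbb E\big[e^{(1-k)\psi\cdot y}|\nabla u_n|^2\big]\le C.$$
The same integral is finite for $u$. Since $\theta+(1-\theta)(1-k)=0$, a second application of Hölder's inequality proves the estimate. $\square$

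## 4 Convergence rates

From now on Assumption 2.2 holds. Once $M$ is fixed, we write $\psi,a,u,u_n$ for $\psi^M,a_M,u_M,u_{M,n}$, and constants may depend on $M$. The numbers $\kappa$ and $\Lambda$ always refer to the full field.

### 4.1 The Galerkin residual

Put
$$L=a^{-1}\nabla\cdot a\nabla=\Delta+b_0\cdot\nabla+\sum_jy_j\nabla\psi_j\cdot\nabla,\qquad b_0=\nabla\big(\log\bar a-|\psi|^2/2\big),$$
and $r_n=Lu_n+f/a$. Define
$$G(x,w)=\mathcal B\big(\nabla u_n(x)\big)(w+\psi(x)),\qquad G^{\rm top}(x,w)=\mathcal B\big(\nabla\Pi_nu_n(x)\big)(w).$$
Thus $G$ is a polynomial in $w$, and $G^{\rm top}$ is its homogeneous part of degree $n$.

For $\eta$ as in Lemma 3.2, formulas (2.5)–(2.7) give $\|G(\cdot,w)\|_D\le Ce^{|w-\zeta\eta|^2/2}$ for all $\zeta\in\mathbb T$. We optimize over $\zeta$. Since $G^{\rm top}$ is a Fourier coefficient of $\theta\mapsto G(\cdot,e^{i\theta}w)$, we obtain
$$\|G(\cdot,w)\|_D+\|G^{\rm top}(\cdot,w)\|_D\le Ce^{|w|^2/2-|\bar w\cdot\eta|}.\tag{4.1}$$

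**Lemma 4.1** *The coefficients of $u_n$ belong to $H^2(D)$, and*
$$\mathcal B\big(T_{\psi(x)}r_n(x)\big)(w)=\nabla(w\cdot\psi)\cdot G^{\rm top}+\frac f{\bar a}\sum_{k>n}\frac{(-w\cdot\psi)^k}{k!}.\tag{4.2}$$
*Regarded as a one-form in $x$, $G$ satisfies*
$$\begin{aligned}\operatorname{div}G+\nabla(\log\bar a+w\cdot\psi)\cdot G&=\nabla(w\cdot\psi)\cdot G^{\rm top}+O(|f|e^{\sigma|w|}),\\ dG&=\sum_jd\psi_j\wedge\partial_jG.\end{aligned}\tag{4.3}$$

*Proof.* Equation (2.3) says that $\mathbb E\langle T_\psi r_n,\bar aT_\psi v\rangle=0$ for all $v\in V\otimes\mathbb P_{M,n}$. The map $v\mapsto\bar aT_\psi v$ is multiplication by a Lipschitz matrix with Lipschitz inverse, so it is a bijection of this space. Hence $\Pi_kT_\psi r_n=0$ for $k\le n$.

The polynomial $T_\psi Lu_n$ has degree at most $n+1$. Its component of order $n+1$ is $\sum_j\nabla\psi_j\cdot\partial_j^*\nabla\Pi_nu_n$. Together with $\mathcal BT_\psi(1/a)=e^{-w\cdot\psi}/\bar a$, this gives (4.2).

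It follows that $\Delta u_n$ has coefficients in $L^2(D)$, which gives the $H^2$ regularity. By the chain rule, the left side of the first equation in (4.3) equals $\mathcal BT_\psi Lu_n$. The second equation is the chain rule applied to $d(\nabla u_n)=0$. $\square$

### 4.2 An upper bound

**Theorem 4.2** *Let Assumptions 2.1 and 2.2(i) hold, $\kappa<\pi$ and $0<\alpha<-\Lambda$. For every sufficiently large $M$,*
$$\|u_M-u_{M,n}\|_{L^2(\gamma;V)}\le e^{-(\alpha-o(1))\sqrt n}\qquad(n\to\infty).$$

*Proof.* By (2.2) and compactness, the following holds for large $M$ and small $\varepsilon>0$. If $x_0\in\bar D$ and $\eta=(1+\varepsilon)\psi(x_0)$, then $\operatorname{osc}(\eta'\cdot\psi)\le s<\pi$ for all complex $\eta'$ with $|\eta'-\eta|\le\alpha$. Optimizing (4.1) over $\eta'$ gives
$$\|G^{\rm top}(\cdot,w)\|_D\le Ce^{|w|^2/2-|w\cdot\eta|-\alpha|w|}.\tag{4.4}$$

Let $e_n=u_n-u_{n-1}$ and $\lambda_n=\Pi_nT_\psi r_{n-1}$. By Lemma 4.1,
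$$B(e_n,v)=\int_D\bar a\,\mathbb E[\lambda_n\overline{\Pi_nv}]\qquad\forall v\in V\otimes\mathbb P_{M,n}.$$
Take $v=Qe_n$. Only the terms with $l=0$ in (3.3) contribute to $\Pi_nv$. Thus (3.2), and (3.4) with $m=0$, give
$$\int_{\mathbb T}\|T_{\zeta\eta}e_n\|_a^2d\zeta\le C\max_{\zeta\in\mathbb T}\|T_{\zeta\eta}\lambda_n\|\,\|T_{\zeta\eta}\Pi_nu_n\|.$$

By the isometry, $\|T_{\zeta\eta}v\|^2\le C\int\|\mathcal Bv(w)\|_D^2e^{-|w|^2+2|w\cdot\eta|}dw$. For $|w|\ge\sqrt n-n^{1/3}$ we use (4.4) for $n$ and $n-1$, together with Poincaré's inequality. For smaller $|w|$ we use (2.7) and $\|\nabla\Pi_nu_n\|\le C\|u\|_a$. Each of the two factors is then at most $e^{-(\alpha-o(1))\sqrt n}$. By subharmonicity, so is $\|T_{-\psi(x_0)}e_n\|_a$.

Where $|\psi(x)-\psi(x_0)|\le\delta$, undoing the remaining shift in (2.5) costs at most $e^{\delta\sqrt n}$. We cover $\bar D$ by finitely many such sets. As $\delta>0$ is arbitrary, $\|\nabla e_n\|\le e^{-(\alpha-o(1))\sqrt n}$. Summation over $n$ completes the proof, since $u_n\to u_M$ in the energy norm. $\square$

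## 5 Lower bounds and divergence

Fix distinct points $x_1,x_2\in D$. By Assumption 2.2(ii), the span of the $\psi_j$ realizes arbitrary 2-jets at finitely many points of $D$. The approximations in (ii) can therefore be chosen to match such jets exactly.

In particular, there is a finitely supported real $\eta_*$ such that $\eta_*\cdot\psi$ attains its maximum on $\bar D$ only at $x_1$, attains its minimum only at $x_2$, and has oscillation $\pi$.

### 5.1 Complex resonances

**Proposition 5.1** *Let $f\ne0$. There is $M_0$ such that, for every $M\ge M_0$ and every $\varepsilon>0$, there are $y^*\in\mathbb C^M$ and $W\in V$ with*
$$|\operatorname{Im}y^*-\eta_*|<\varepsilon,\qquad\nabla\cdot\big(a_M(\cdot,y^*)\nabla W\big)=0,\qquad\int_DfW\ne0.$$

It is essential that $M_0$ does not depend on $\varepsilon$.

*Proof.* Let $h$ be $\eta_*\cdot\psi$ minus a constant, so that $h(x_1)=\pi/2=-h(x_2)$. Put $\mu=a_M(\cdot,0)$. We use coefficients $\mu e^{t\varphi+zh}$ with a real $\varphi\in\operatorname{span}\{\psi_j\}+\mathbb R$ which is independent of $M$, and we let $t\to\infty$. Up to a scalar factor, these equal $a_M(\cdot,y)$ with $\operatorname{Im}y=(\operatorname{Im}z)\eta_*$. First let $d\ge2$.

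*Step 1: the potential.* Choose a smooth domain $O\Subset D$ such that $O$ and $D\setminus\bar O$ are connected, $x_1,x_2\in\partial O$, and $\int_Of\ne0$. A small ball on which $f$ has nonzero integral, with two thin fingers attached, will do.

Let $s$ be the signed distance to $\partial O$, positive in $O$. Let $0\le q_0\le1$ be smooth on $\partial O$ and vanish only at $x_1,x_2$, with nondegenerate Hessians there. Extend it constantly along normals. For small $\delta$, take the function $s^2/2-\delta^2q_0/4$ on $\{|s|\le2\delta\}$. Extend it smoothly so that it is at least $\delta^2/4$ on $\{|s|\ge\delta\}$ and constant near $\partial D$.

A sufficiently close approximation $\varphi$ with the same 2-jets at $x_1,x_2$ satisfies $\varphi\ge\delta^2/5$ on $\{|s|\ge\delta\}$, and $\pm\partial_s\varphi>0$ at $s=\pm\delta$. With $\varrho=\operatorname{dist}(\cdot,\{x_1,x_2\})$, it also satisfies on $\{|s|\le2\delta\}$
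$$\partial_s^2\varphi\ge\tfrac12,\quad\Delta\varphi\ge\tfrac12,\quad|\nabla\varphi|\le3\delta,\quad\varphi-s^2\le-c\varrho^2,\quad\partial_s\varphi-s=o(\varrho)\ \ (\varrho\to0).\tag{5.1}$$
Put $\|w\|_t^2=\int e^{t\varphi}|\nabla w|^2$ and $A_z(v,w)=\int\mu e^{t\varphi+zh}\nabla v\cdot\nabla w$.

*Step 2: a Poincaré inequality.* Let $V_0=\{w\in V:\int_{\{s>\delta\}}w=0\}$. The set $N=\{\varphi<\delta^2/6\}$ is a neighborhood of $\partial O$ inside $\{|s|<\delta\}$. For $w\in V_0$ and $t\geq1$ we claim that
$$\|w\|_{H^1(\{|s|>\delta\})}^2\le Ce^{-t\delta^2/5}\|w\|_t^2,\qquad\int_Ne^{t\varphi}|w|^2\le\frac Ct\|w\|_t^2.\tag{5.2}$$
The first bound is Poincaré's inequality on the two components.

For the second, split each normal segment $|s|\le\delta$ at the minimum point of $\varphi$. On either half, let $v$ be $w$ minus its value at the end $s=\pm\delta$. Integration by parts produces no boundary terms, and
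$$0\le\int e^{t\varphi}|v'+t\varphi'v|^2ds=\int e^{t\varphi}\big(|v'|^2-t\varphi''|v|^2\big)ds.$$
We integrate over $\partial O$. The values at the ends are controlled by the trace theorem and the first bound. This proves (5.2).

*Step 3: an approximate null vector.* Let $\Theta=\Theta(s)$ increase from $0$ to $1$, with $\Theta'=c_t\chi(s)e^{-ts^2/2}$. Here $\chi(s)$ is a fixed cutoff, equal to one near $\partial O$ and supported in $N$. By (5.1) and Laplace's method, $\|\Theta\|_t^2\asymp t^{1-d/2}$ and
$$t^{d/2-1}A_z(\Theta,\Theta)\to q(z)=c_1e^{\pi z/2}+c_2e^{-\pi z/2},\qquad c_1,c_2>0,$$
locally uniformly in $z$. Furthermore,
$$\nabla\cdot(\mu e^{t\varphi+zh}\nabla\Theta)=\mu e^{t\varphi+zh}\Big[\big(t(\partial_s\varphi-s)+O(1)\big)\Theta'+c_t\chi'e^{-ts^2/2}\Big].$$
By (5.1), the bracket has norm $o(\sqrt t)\|\Theta\|_t$ in $L^2(e^{t\varphi}dx)$. So (5.2) gives
$$|A_z(\Theta,w)|\le o(1)\|\Theta\|_t\|w\|_t\qquad\forall w\in V_0.\tag{5.3}$$

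*Step 4: an exact null vector.* The function $q$ has a zero $z_0$ with $\operatorname{Im}z_0=1$. Choose a real $\vartheta\in C_c^\infty(N)$ with $|h-\vartheta|<\pi/2$ on $\bar D$. Multiplication by $e^{-i\vartheta}$ is an automorphism of $V_0$. For $z$ in a small fixed disc about $z_0$ and large $t$, (5.2) gives
$$\operatorname{Re}A_z(w,e^{-i\vartheta}\bar w)\ge c\|w\|_t^2\qquad\forall w\in V_0.$$

By the Lax–Milgram lemma there is $w_z\in V_0$, holomorphic in $z$, with $A_z(\Theta+w_z,\cdot)=0$ on $V_0$. By (5.3), $\|w_z\|_t=o(\|\Theta\|_t)$. Hence $t^{d/2-1}A_z(\Theta+w_z,\Theta)\to q(z)$, and Hurwitz's theorem yields zeros $z_t\to z_0$. Since $V=V_0\oplus\mathbb C\Theta$, the function $W=\Theta+w_{z_t}$ is a null vector.

*Step 5: the source term.* By (5.2), $W\to1_O$ in $L^2(\{|s|>\delta\})$. Also $\Delta W+(t\nabla\varphi+b)\cdot\nabla W=0$, with $b$ bounded uniformly in $t$.

Let $0\le\chi_1\le1$ equal one on $\{|s|\le\delta\}$ and vanish for $|s|\ge2\delta$, with $|\nabla\chi_1|\le2/\delta$. Testing with $\chi_1^2\bar W$ and using (5.1), we find
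$$\Big(\frac t4-C\Big)\int\chi_1^2|W|^2\le(6t+C)\int_{\{\delta<|s|<2\delta\}}|W|^2.$$
Thus $\limsup_{t\to\infty}\|W-1_O\|_D^2\le C_O\delta$, where $C_O$ depends only on $O$. If $\delta$ was chosen small in terms of $O$ and $f$, then $\int fW\ne0$ for large $t$.

*The case $d=1$.* If $\int_D1/a=0$, a primitive $W$ of $1/a$ is a null vector in $V$. Then $\int fW=-\int f_1/a$, where $f_1'=f$.

Choose a third point $x_3\in D$ such that $f_1$ is not constant on $\{x_1,x_2,x_3\}$. In the span, choose $\varphi$ with nondegenerate global minima exactly at these points, and $\varphi_1$ with the values $0,0,1$ there. Take $a=\mu e^{t\varphi+t_1\varphi_1+zh}$.

As $t\to\infty$, a positive multiple of $dx/a$ converges weakly to $\sum_ic_ie^{-zh(x_i)}\delta_{x_i}$, locally uniformly in $z$. Here $c_1,c_2>0$ are fixed, and $c_3>0$ is proportional to $e^{-t_1}$. For large $t_1$, the total mass has a zero with $\operatorname{Im}z$ close to $1$. At that zero, $\sum_ic_ie^{-zh(x_i)}(f_1(x_i)-f_1(x_1))\ne0$. Hurwitz's theorem completes the proof. $\square$

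### 5.2 Propagation of smallness

We need a Carleman estimate which observes only the gradient and admits a large drift.

**Lemma 5.2** *Let $U\Subset D$ be a ball. There are a positive $\phi\in C^\infty(\bar D)$ and $\varepsilon,\tau_0,C>0$ such that*
$$\tau\|e^{\tau\phi}\nabla v\|_D^2\le C\|e^{\tau\phi}(\Delta v+b\cdot\nabla v)\|_D^2+Ce^{C\tau}\|\nabla v\|_U^2$$
*for all $\tau\ge\tau_0$, all $v\in H^2\cap V$, and all complex vector fields with $\|b\|_{W^{1,\infty}}\le\varepsilon\tau$.*

*Proof.* Let $\chi\in C_c^\infty(U)$ equal one on a smaller ball $U'$, and let $v_U$ be the mean of $v$ over $U$. Replace $v$ by $(1-\chi)(v-v_U)$. By Poincaré's inequality, the resulting errors are bounded by the last term of the estimate. We may therefore assume that $v$ vanishes on $U'$ and is constant on $\partial D$.

There is $\phi_0\in C^\infty(\bar D)$ which is positive in $D$, vanishes on $\partial D$, and has no critical point in $\bar D\setminus U'$; see [9] and [6, Lemma 2.68]. Put $\phi=e^{\mu\phi_0}$, $k=\mu^2\phi|\nabla\phi_0|^2$, $w=e^{\tau\phi}v$ and $b=b'+ib''$. Then
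$$e^{\tau\phi}(\Delta v+b\cdot\nabla v)-\tau kw=P_1w+P_2w,$$
where
$$\begin{aligned}P_1&=\Delta+\tau^2|\nabla\phi|^2+ib''\cdot\nabla-\tau b'\cdot\nabla\phi,\\P_2&=-2\tau\nabla\phi\cdot\nabla-\tau(\Delta\phi+k)+b'\cdot\nabla-i\tau b''\cdot\nabla\phi.\end{aligned}$$

Let $J$ be the sum of the integrals of $\tau|\nabla w|^2+\tau^3|w|^2$ over $D$ and over $\partial D$. The tangential gradients of $w$ and $\phi$ vanish on $\partial D$. For $b=0$, integration by parts therefore gives
$$\begin{aligned}2\operatorname{Re}(P_1w,P_2w)={}&\int_D\Big[4\tau\phi''(\nabla w,\nabla\bar w)+4\tau^3\phi''(\nabla\phi,\nabla\phi)|w|^2+2\tau k\big(|\nabla w|^2-\tau^2|\nabla\phi|^2|w|^2\big)\Big]\\&+2\tau\int_{\partial D}|\nabla\phi|\big(|\nabla w|^2+\tau^2|\nabla\phi|^2|w|^2\big)+O(J/\tau).\end{aligned}$$
The first integrand is at least $\tau(2k-C\mu\phi)(|\nabla w|^2+\tau^2|\nabla\phi|^2|w|^2)$. For a fixed large $\mu$ and all large $\tau$, the right side is thus at least $cJ$.

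The terms containing $b$ are $O(\varepsilon J)$. Indeed, for real vector fields $X,X'$ and a real function $g$, the expressions
$$\operatorname{Re}(\Delta w\,X\cdot\nabla\bar w),\quad\operatorname{Re}(\bar w\,X\cdot\nabla w),\quad\operatorname{Im}(g\bar w\Delta w),\quad\operatorname{Im}\big((X\cdot\nabla w)(X'\cdot\nabla\bar w)\big)$$
are divergences, up to terms in which one derivative has moved from $w$ to a coefficient. The remaining products have zero real part or are $O(\varepsilon J)$ as they stand.

For small $\varepsilon$ we conclude that $cJ/2\le\|P_1w+P_2w\|_D^2$. The term $\tau kw$ is absorbed for large $\tau$. $\square$

**Lemma 5.3** *Let $U\Subset D$ be a ball. There are $R_0,C_1$ with the following property. Let $Y:\mathbb C^M\to H^2\cap V$ be entire, and put $Z=\Delta Y+b_0\cdot\nabla Y+\sum_j\nabla\psi_j\cdot\nabla\partial_jY$. Then for all $\lambda\ge1$,*
$$\|\nabla Y(0)\|_D\le C_1e^{C_1\lambda}\sup_{|\eta|\le R_0}\big(\|Z\|_D+\|\nabla Y\|_U\big)+C_1e^{-\lambda}\sup_{|\eta|\le R_0}\|\nabla Y\|_D.$$

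*Proof.* Let $S_1,S_2$ be the two suprema, and let $R=R_0-1\ge1$. For each $|\eta|\le R$ we apply Lemma 5.2 to $Y(\eta)$, with $b=\lambda\nabla(\bar\eta\cdot\psi)$ and $\tau=C_2R\lambda$. The constant $C_2$ is large and independent of $R$. We have
$$\Delta Y+b\cdot\nabla Y=Z-b_0\cdot\nabla Y-\sum_j\nabla\psi_j\cdot(\partial_j-\lambda\bar\eta_j)\nabla Y.$$
Every holomorphic $g$ satisfies
$$|(\partial_j-\lambda\bar\eta_j)g|^2e^{-\lambda|\eta|^2}=(\lambda+\partial_j\bar\partial_j)\big(|g|^2e^{-\lambda|\eta|^2}\big).$$

Let $I=\int_{|\eta|<R}\|e^{\tau\phi}\nabla Y\|_D^2e^{-\lambda|\eta|^2}d\eta$. We integrate the Carleman estimate against $e^{-\lambda|\eta|^2}$, and bound the terms on $|\eta|=R$ by Cauchy's estimate. This gives
$$\tau I\le C\lambda I+C_Re^{C\tau}\big(S_1^2+\lambda e^{-\lambda R^2}S_2^2\big),$$
with $C$ independent of $R$ and $C_2$. The first term on the right is absorbed. Choose $R$ with $R^2\ge CC_2R+3$. Finally, $I\ge c\lambda^{-M}\|\nabla Y(0)\|_D^2$ by subharmonicity. $\square$

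### 5.3 Consequences of a small Galerkin error

Fix $M$ with $\eta_*\in\mathbb R^M$, and put
$$\omega_*=\frac{\psi(x_1)-\psi(x_2)}{|\psi(x_1)-\psi(x_2)|},\qquad\text{so that}\quad\omega_*\cdot\eta_*=\frac\pi{|\psi(x_1)-\psi(x_2)|}.$$
In this subsection we suppose that, along a sequence $n\to\infty$,
$$\|u-u_n\|\le e^{\ell\sqrt n}\qquad\text{with}\quad\ell<\max_{\bar D}\omega_*\cdot\psi-\omega_*\cdot\eta_*.\tag{5.4}$$
All statements refer to large $n$ in this sequence.

The letter $\omega$ denotes a real unit vector. Let $\mathcal C_n(\omega)$ be the set of $w\in\mathbb C^M$ with $|w-ie^{i\theta}\sqrt n\,\omega|\le3n^{1/3}$ for some real $\theta$. All terms $o(1)$ are uniform in $\omega$ and $w$.

We apply (4.1) with $(1-\varepsilon)\eta_*$ for arbitrary $\varepsilon>0$, and obtain
$$\|G(\cdot,w)\|_D+\|G^{\rm top}(\cdot,w)\|_D\le e^{|w|^2/2-|w\cdot\eta_*|+o(\sqrt n)},\qquad|w|\le2\sqrt n.\tag{5.5}$$
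Hypothesis (5.4) improves this bound on a ball. The logarithm in the gain will be decisive.

**Lemma 5.4** *There are a ball $U\Subset D$ and $\varepsilon_1,c>0$ such that, for fixed $0<\rho\le1/2$, for $|\omega-\omega_*|\le\varepsilon_1$ and for $w\in\mathcal C_n(\omega)$,*
$$\|G(\cdot,e^\rho w)\|_U\le e^{n\rho+|w|^2/2}\exp\Big(-\big(|\omega\cdot\eta_*|+c\rho\log\tfrac1\rho-o(1)\big)\sqrt n\Big).$$

*Proof.* The function $\omega_*\cdot\psi$ is not constant, and $D$ is connected. So there are $\delta>0$ and a ball $U_{4R}\Subset D$ on whose closure
$$\omega_*\cdot\psi\ge\ell+\omega_*\cdot\eta_*+2\delta,\qquad\nabla(\omega_*\cdot\psi)\ne0.$$
For the concentric balls $U_r$, put
$$X(w,r)=e^{-|w|^2/2+|w\cdot\eta_*|}\|G(\cdot,w)\|_{U_r},$$
and define $X^{\rm top}$ likewise. Both are at most $e^{o(\sqrt n)}$ for $|w|\le2\sqrt n$.

*Step 1: the leading part is small.* Hölder's inequality gives
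$$\|\mathcal Bu(z)\|_D\le e^{|z|^2/2-|\operatorname{Re}z|^2/3}\|u\|_{L^4(\gamma;L^2(D))}.$$
With (5.4) and (2.7), it follows that $\|\mathcal Bu_n(z)\|_D\le2e^{\ell\sqrt n+|z|^2/2}$ for $|\operatorname{Re}z|\ge\sqrt n/2$.

Let $H(x,w)=\mathcal B(u_n(x))(w+\psi(x))$. By Lemma 2.4, if $\varepsilon_0$ is small,
$$\|H(\cdot,w)\|_{U_{4R}}+\sum_j\|\partial_jH(\cdot,w)\|_{U_{4R}}\le e^{|w|^2/2-|w\cdot\eta_*|-\delta\sqrt n}\quad\text{for }|w/\sqrt n+\omega_*|\le2\varepsilon_0.$$

We have $G=\nabla H-\sum_j\nabla\psi_j\,\partial_jH$. Multiply this identity by $\bar G$ and a cutoff, and integrate by parts. The divergence of $G$ is controlled by (4.3) and (5.5). We obtain $X(w,3R)\le e^{-\delta\sqrt n/3}$ for the same $w$.

If $\operatorname{dist}(w/\sqrt n,\mathbb T\omega_*)\le\varepsilon_0$, this bound holds on a fixed fraction of the circle $\mathbb Tw$. The polynomial $\zeta\mapsto\zeta^nG(\cdot,w/\zeta)$ has the value $G^{\rm top}(\cdot,w)$ at zero, and the logarithm of its norm is subharmonic. Hence, for some $\delta_1>0$,
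$$X^{\rm top}(w,3R)\le e^{-2\delta_1\sqrt n}\qquad\text{if }\operatorname{dist}(w/\sqrt n,\mathbb T\omega_*)\le\varepsilon_0.\tag{5.6}$$

*Step 2: decay in $\operatorname{Re}w$.* For a real vector field $p$ and a compactly supported complex one-form $g$,
$$\|\operatorname{div}g+p\cdot g\|_D^2+\|dg-p\wedge g\|_D^2\ge\big\||p|g\big\|_D^2-C\|\nabla p\|_\infty\|g\|_D^2.$$
Indeed, $|p\cdot g|^2+|p\wedge g|^2=|p|^2|g|^2$. The cross terms sum to $2\sum_{i,k}p_i\partial_{x_k}\operatorname{Re}(g_k\bar g_i)-p\cdot\nabla|g|^2$, which we integrate by parts.

Take $p=\nabla(\operatorname{Re}w\cdot\psi)$ and $g=\chi e^{i\operatorname{Im}w\cdot\psi}G$, with a cutoff $0\le\chi\le1$. For $|w|\le2\sqrt n$, system (4.3) gives
$$\begin{aligned}\big\||p|\chi G\big\|_D\le C\Big(&\big\||\nabla\chi|G\big\|_D+(1+|\operatorname{Re}w|)^{1/2}\|\chi G\|_D\\&+\sum_j\|\chi(\partial_j-\bar w_j)G\|_D+\sqrt n\|\chi G^{\rm top}\|_D+e^{\sigma|w|}\Big).\end{aligned}$$

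Now let $w\in\mathcal C_n(\omega)$ have angle $\theta$, and suppose that $A=\sqrt n|\sin\theta|\ge n^{2/5}$. If $\varepsilon_1$ is small, every $w'$ with $|w'-w|\le\varepsilon_1A$ has three properties: (5.6) applies to it, $|\operatorname{Re}w'|\le2A$, and $|\nabla(\operatorname{Re}w'\cdot\psi)|\ge cA$ on $U_{4R}$.

Use cutoffs with transition width $C_3/A$, for a large constant $C_3$. The last inequality and Lemma 2.4 then give, for $R\le r\le2R$,
$$X(w',r)\le\tfrac12\sup_{|w''-w'|\le1}X(w'',r+C_3/A)+e^{-\delta_1\sqrt n}.$$
We iterate this $\lfloor A\min(\varepsilon_1,R/C_3)\rfloor$ times and obtain
$$X(w,R)\le\exp\big(-(c|\sin\theta|-o(1))\sqrt n\big).$$
For $A<n^{2/5}$ the same bound follows from (5.5).

*Step 3.* Put $U=U_R$. Apply Poisson's inequality to $\log\|\zeta^nG(\cdot,w/\zeta)\|_U$ at $\zeta=e^{-\rho}$. The Poisson kernel is at least $c\rho/\vartheta^2$ at angles $\rho\le|\vartheta|\le1$. Moreover,
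$$|\sin(\theta+\vartheta)|+|\sin(\theta-\vartheta)|\ge|\sin2\vartheta|.$$
The Poisson integral of $|\sin|$ is thus at least $c\rho\log(1/\rho)$, which proves the lemma. $\square$

For $\beta\ge2$ and $m\in\mathbb Z$ we introduce the filters
$$\Phi_m=\exp\Big(-\frac{(\mathcal N-m)^2}{2\beta\sqrt n}\Big).$$

**Lemma 5.5** *Let $v$ be $\nabla u_n$ or $r_n$, and put $G_v(x,w)=\mathcal B(v(x))(w+\psi(x))$. Let $U'\subset D$ be open and $|\rho|\le1/\beta$. Suppose that*
$$\|G_v(\cdot,e^\rho w)\|_{U'}\le Ee^{n\rho+|w|^2/2}\qquad\forall w\in\mathcal C_n(\omega).$$
*Then for $|z-i\sqrt n\,\omega|\le2n^{1/3}$ and $|\eta|\le R_0$, uniformly in $m$,*
$$e^{-|z|^2/2}\|\mathcal B(\Phi_me^{\eta\cdot y}v)(z)\|_{U'}\le E\exp\big((n-m)\rho+(C_0/\beta+o(1))\sqrt n\big).$$
*The constant $C_0$ depends only on $R_0$ and $\sigma$.*

*Proof.* With $s=\rho+i\theta$, the Fourier representation of the Gaussian gives
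$$\mathcal B(\Phi_mg)(z)=\Big(\frac{\beta\sqrt n}{2\pi}\Big)^{1/2}\int_{\mathbb R}e^{\beta\sqrt n\,s^2/2-ms}\,\mathcal Bg(e^sz)\,d\theta.$$
By (2.6),
$$\mathcal B(e^{\eta\cdot y}v)(e^sz)=e^{\eta\cdot\eta/2+e^s\eta\cdot z}\,G_v(x,e^\rho w),\qquad w=e^{i\theta}z+e^{-\rho}(\eta-\psi(x)).$$
Since $\bar z=-z+O(n^{1/3})$,
$$\operatorname{Re}(e^s\eta\cdot z)+\frac{|w|^2-|z|^2}2=\operatorname{Re}\big(2\sinh(s)\,\eta\cdot z+e^{-s}\psi\cdot z\big)+O(n^{1/3}).$$
The right side is at most $C(|\rho|+|\theta|)\sqrt n+O(n^{1/3})$.

Lemma 2.4 handles the dependence of $w$ on $x$. It remains to integrate $\exp\big(\sqrt n[\beta(\rho^2-\theta^2)/2+C|\rho|+C|\theta|]\big)$ over $\theta$, which gives the claim. $\square$

**Proposition 5.6** *Under (5.4) there are $\varepsilon>0$ and $\tilde u_n\in(H^2\cap V)\otimes\mathbb P_{M,n}$ such that $\tilde r_n=L\tilde u_n+f/a$ satisfies*
$$\|\tilde r_n(y)\|_D\to0\qquad\text{for every }y\in\mathbb C^M\text{ with }|\operatorname{Im}y-\eta_*|<\varepsilon.$$

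*Proof.* Take $U$ from Lemma 5.4, then $R_0,C_1$ from Lemma 5.3, and then $C_0$ from Lemma 5.5. None of them depends on $\beta$. Put
$$t=(C_0+1)(C_1+1),\qquad m_0=n-\lceil t\sqrt n\rceil.$$

*Step 1: a gap in the expansion of $u_n$.* We claim that, if $\beta$ is large, then for $m\in\{m_0,m_0+1\}$, all $\omega$, and $|z-i\sqrt n\,\omega|\le2n^{1/3}$,
$$e^{-|z|^2/2}\|\mathcal B(\Phi_m\nabla u_n)(z)\|_D\le\mathcal E(-1),\tag{5.7}$$
where
$$\mathcal E(k)=\exp\big((-|\omega\cdot\eta_*|+k/\beta+o(1))\sqrt n\big).$$

First let $|\omega\pm\omega_*|\ge\varepsilon_1$ for both signs. Since $\mathcal C_n(-\omega)=\mathcal C_n(\omega)$, we may assume $\omega\cdot\eta_*\ge0$ when estimating $G$. Choose $e\in\mathbb R^M$ with $e\cdot\omega>0>e\cdot\omega_*$. The extremal points of $\eta_*\cdot\psi$ are unique, so
$$\operatorname{osc}\big((\eta_*+se)\cdot\psi\big)=\pi+s\,e\cdot(\psi(x_1)-\psi(x_2))+o(s)<\pi$$
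for small $s>0$. We use these vectors in (4.1). By compactness there is $c'>0$ such that Lemma 5.5 applies with $\rho=0$ and $E=e^{-(|\omega\cdot\eta_*|+c')\sqrt n}$. This gives (5.7) once $\beta\ge(C_0+1)/c'$.

For the remaining $\omega$, consider the entire function
$$Y(\eta)=e^{-|z|^2/2}\mathcal B(\Phi_me^{\eta\cdot y}u_n)(z).$$
The corresponding function $Z$ in Lemma 5.3 is
$$Z(\eta)=e^{-|z|^2/2}\mathcal B\big(\Phi_me^{\eta\cdot y}(r_n-f/a)\big)(z).$$
The contribution of $f/a$ is $O(e^{-n})$, because $\|\Pi_k(e^{\eta\cdot y}f/a)\|\le C^{k+1}/\sqrt{k!}$. For $|\eta|\le R_0$ we apply Lemma 5.5 three times:

- With $\rho=0$ and (5.5), it gives $\|\nabla Y\|_D\le\mathcal E(C_0)$.
- With $\rho=-1/\beta$, (4.2) and (5.5), it gives $\|Z\|_D\le\mathcal E(C_0-t)$. Here we use that (4.2) contains only degrees above $n$.
- With $\rho=1/\beta$ and Lemma 5.4, it gives $\|\nabla Y\|_U\le\mathcal E(C_0+t-c\log\beta)$.

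Fix $\beta$ so that also $c\log\beta\ge2t$. Lemma 5.3 with $\lambda=(C_0+1)\sqrt n/\beta$ now yields (5.7).

*Step 2: truncation in the gap.* Let
$$c_n^{-1}=\sum_{m\in\mathbb Z}e^{-m^2/(2\beta\sqrt n)},\qquad S=c_n\sum_{m\le m_0}\Phi_m,\qquad\tilde u_n=Su_n.$$
From $y_j=\partial_j^*+\partial_j$ we obtain $y_jS-Sy_j=c_n(\partial_j^*\Phi_{m_0}-\partial_j\Phi_{m_0+1})$. Hence
$$\tilde r_n=Sr_n+(1-S)\frac fa+c_n\sum_j\nabla\psi_j\cdot(\partial_j^*\Phi_{m_0}-\partial_j\Phi_{m_0+1})\nabla u_n.\tag{5.8}$$

For $\xi\in\mathbb R^M$ put $\hat r_n(\xi)=\mathbb E[\tilde r_ne^{i\xi\cdot y}]=e^{-|\xi|^2/2}\mathcal B\tilde r_n(i\xi)$. Then
$$\|\hat r_n(\xi)\|_D\le e^{-|\xi\cdot\eta_*|-(1/\beta-o(1))\sqrt n}\qquad\text{if }\big||\xi|-\sqrt n\big|\le n^{1/3}.\tag{5.9}$$
For the first term of (5.8), this follows by summing Lemma 5.5 with $\rho=-1/\beta$ over $m\le m_0$. The second term has norm $O(e^{-n})$. For the third we use (5.7) and Lemma 2.4.

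*Step 3: the other frequencies.* We have
$$\|\Pi_k\tilde r_n\|\le e^{C\sqrt n-c(\sqrt k-\sqrt n)^2}\qquad\forall k\ge0.\tag{5.10}$$
For the last two terms of (5.8), this follows from the shape of the filters, from $\|\nabla u_n\|\le Ce^{\sigma\sqrt n}$, and from the factorial decay of $\Pi_k(f/a)$.

For the first term, note that $\Pi_kr_n=\Pi_k(f/a)$ if $k>n+1$. If $k\le n+1$, then (4.2) gives
$$\|\Pi_kr_n\|\le\sum_{l>n}\frac{(\sigma\sqrt l)^{l-k}}{(l-k)!}\|\Pi_lT_\psi r_n\|\le e^{C\sqrt n-(n-k)}.$$
This proves (5.10). With (2.7) we obtain, for all $\xi$,
$$\|\hat r_n(\xi)\|_D\le e^{C\sqrt n-c(|\xi|-\sqrt n)^2}.\tag{5.11}$$

Fourier inversion and analytic continuation give
$$\tilde r_n(y)=(2\pi)^{-M/2}e^{y\cdot y/2}\int_{\mathbb R^M}\hat r_n(\xi)e^{-i\xi\cdot y}d\xi,\qquad y\in\mathbb C^M.$$
We use (5.9) on the annulus and (5.11) outside it. The integral tends to zero if $|\operatorname{Im}y-\eta_*|<1/\beta$. $\square$

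### 5.4 Sharpness of the criterion

**Theorem 5.7** *Let Assumptions 2.1 and 2.2 hold, and let $f\ne0$. Then*
$$\liminf_{M\to\infty}\ \liminf_{n\to\infty}\ \frac{\log\|u_M-u_{M,n}\|_{L^2(\gamma;L^2(D))}}{\sqrt n}\ge\Lambda.\tag{5.12}$$

*(a) If $\kappa>\pi$ and $0<\alpha<\Lambda$, there is $M_0$ such that, for each $M\ge M_0$ and all sufficiently large $n$ (depending on $M$),*
$$\int_D\operatorname{Var}u_{M,n}(x)\,dx\ge e^{2\alpha\sqrt n}.$$

*(b) If $\kappa<\pi$, the lower and upper limits of $n^{-1/2}\log\|u_M-u_{M,n}\|_{L^2(\gamma;V)}$ as $n\to\infty$ both converge to $\Lambda$ as $M\to\infty$.*

*Proof.* Fix $x_0\in\bar D$ and distinct $x_1,x_2\in D$. Let $M$ be large enough for Proposition 5.1.

Suppose that (5.4) holds along some sequence. Take $\varepsilon$ and $\tilde u_n$ from Proposition 5.6, and then $y^*$ and $W$ from Proposition 5.1. Since $W$ is a null vector,
$$\int_Da(y^*)\,\tilde r_n(y^*)\,W=\int_DfW-\int_Da(y^*)\nabla\tilde u_n(y^*)\cdot\nabla W=\int_DfW\ne0.$$
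The left side tends to zero, which is a contradiction. Therefore
$$\liminf_{n\to\infty}\frac{\log\|u_M-u_{M,n}\|}{\sqrt n}\ge\frac{\psi^M(x_0)\cdot(\psi^M(x_1)-\psi^M(x_2))-\pi}{|\psi^M(x_1)-\psi^M(x_2)|}.$$

Let $M\to\infty$ and take the supremum over the three points. By continuity, restricting $x_1,x_2$ to $D$ does not change (2.2). This proves (5.12).

The means $\mathbb Eu_{M,n}$ are bounded by (2.4), so (a) follows. Statement (b) follows from (5.12), Poincaré's inequality and Theorem 4.2. $\square$

## 6 Concluding Remarks

The divergence in Theorem 5.7 is invisible in the energy norm, in the mean, and in each fixed Hermite coefficient. Indeed, the Cauchy–Schwarz inequality and the bound for shifts give
$$\|\nabla\Pi_k(u-u_{M,n})\|\le Ce^{\sigma\sqrt k}\|u-u_{M,n}\|_a$$
for every value of $\kappa$. Thus each coefficient converges as $M,n\to\infty$, while the sum of their squared norms need not stay bounded.

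Spatial discretization does not remove the threshold. Section 3 holds, with the same constants, when $V$ in (2.3) is replaced by a Finite Element space. For fixed $M$ and $n$, the Finite Element solutions converge to $u_{M,n}$ under mesh refinement. In the situation of Theorem 5.7(a) there are therefore fully discrete sequences, with $M,n\to\infty$ and meshwidth tending to zero, along which the variance tends to infinity.

Several cases remain open. We have not treated $\kappa=\pi$, or index sets other than those of total degree. The lower bound requires a smooth boundary. It concerns fixed or slowly growing $M$, and gives no explicit value of $M_0$. For $\kappa>\pi$ we have shown only that $\Lambda$ is a lower bound for the growth exponent.
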